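# On the Effect of a Jitter on Gaussian Process Confidence Intervals for a Smooth Deterministic Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small jitter is routinely added to the correlation matrix of a Gaussian process emulator. This work asks what the jitter does to the maximum likelihood confidence interval when the data are $n$ exact values of one fixed smooth function. We consider Matérn correlation functions of real Sobolev order $\nu$ on smooth convex domains in $\mathbb R^d$. For all smooth functions outside a proper subspace, we find the exact order of the ratio of prediction error to interval width in every $L_p$, $2\le p\le\infty$, uniformly in the jitter. Without a jitter the ratio is uniformly bounded. With a fixed jitter, however small, it diverges whenever $\nu>d/2+1/p$. On grids we also determine the coverage rate. The uncovered volume is $O(n^{-1/d})$ without a jitter. With a fixed jitter it is $n^{-1/(2\nu)+o(1)}$ if $\nu$ is an integer, and is otherwise asymptotic to an explicit constant times $n^{-d/(4\nu^2)}$. Three simple modifications restore reliability with a width of the correct order. For an example of Wang (2021), in which a growth exponent of $1.548$ was observed, we prove that the exponent is $11/7$ with the jitter and $-1$ without it.

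## 1 Introduction

A deterministic computer experiment has no measurement error, so a Gaussian process emulator should interpolate its output. In practice the correlation matrix $R$ is badly conditioned, and it is replaced by $R+\mu I_n$ for a small number $\mu$, called a *jitter*. The confidence interval is then read as if nothing had changed.

The theory of this interval for exact data mostly takes $\mu=0$. Wang (2021) measures reliability by the $L_p$-norm of the prediction error divided by the interval width. With a maximum likelihood variance, he shows that its supremum over the unit ball of the reproducing kernel Hilbert space is at least of order $n^{1/2-1/p}$. For a fixed function in that space, Karvonen et al. (2020) prove the upper bound $O(n^{1/2})$ in the uniform norm. They obtain better bounds in the range of the kernel integral operator, but membership of that range involves boundary conditions that smooth functions usually violate (Karvonen et al., 2025). Naslidnyk et al. (2023) give finer results for the Brownian motion kernel.

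Wang (2021) illustrates his theorem with a single analytic function. The fourth power of the $L_4$ ratio grows like $n^{1.548}$, faster than his lower bound $n$, and he suggests that the bound can be improved. The computation uses a jitter of $10^{-8}$. This raises a question that, to our knowledge, has not been asked: *for a fixed smooth function, is the interval made unreliable by maximum likelihood, or by the jitter?* We study it in the following settings.

**Settings 1.1.** The set $\Omega\subset\mathbb R^d$ is compact and convex, with nonempty interior and $C^\infty$ boundary. A fixed nonzero function $f$, infinitely differentiable up to the boundary, is observed without noise. The correlation function is Matérn of Sobolev order $\nu>d/2$, $\nu\ne1$.

The answer is the jitter. Without it the interval is reliable in every $L_p$, and its maximal width has exactly the order of the maximal error. With it, the interval fails in a layer along the boundary. We also compute the volume of this layer, and hence the coverage rate, a criterion that Wang (2021, Section 2.3) sets aside as hard to analyze.

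Several earlier works are related. Gramacy and Lee (2012) and Andrianakis and Challenor (2012) examine how a nugget affects an emulator. Wendland and Rieger (2005) and Wang (2021, Theorem 4.3) bound the resulting prediction error. For noisy data, boundary bias, the equivalent bandwidth and average coverage of smoothing splines go back to Rice and Rosenblatt (1983), Silverman (1984) and Nychka (1988). The boundary-limited error order $\nu+1/p$, which appears in our proofs, was established for surface splines and $p\le2$ by Johnson (2004); see also Löhndorf and Melenk (2017) and Hangelbroek (2017). Our problem requires comparing the error with the predictive variance point by point, uniformly in $\mu$. We use the boundary regularity theory of Grubb (2015), and the blow-up method of Avellaneda and Lin (1987), Simon (1997) and Ros-Oton and Serra (2016).

Section 2 contains the preliminaries. Section 3 treats reliability, and Section 4 the coverage rate. Section 5 returns to the numerical example, and Section 6 concludes. All proofs are in the Appendix.

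## 2 Preliminaries

### 2.1 Gaussian process modeling with a jitter

The Matérn correlation function $\Psi$ is determined by
$$\int_{\mathbb R^d}\Psi(x)\exp(-i\omega^Tx)\,dx=\kappa(1+|\omega|^2)^{-\nu},\qquad \kappa=\frac{(4\pi)^{d/2}\Gamma(\nu)}{\Gamma(\nu-d/2)}.$$
Its usual smoothness parameter is $\nu-d/2$. For $X=\{x_1,\dots,x_n\}\subset\Omega$, let $Y=(f(x_j))_j$, $R=(\Psi(x_j-x_k))_{jk}$ and $\mathbf r(x)=(\Psi(x-x_j))_j$. Given $\mu\ge0$, put
$$\hat f(x)=\mathbf r(x)^T(R+\mu I_n)^{-1}Y,\qquad P(x)^2=1-\mathbf r(x)^T(R+\mu I_n)^{-1}\mathbf r(x).$$
The maximum likelihood estimate of the variance is $\hat\sigma^2=Q/n$, where $Q=Y^T(R+\mu I_n)^{-1}Y$. For a fixed normal quantile $q>0$, the confidence interval is
$$CI(x)=[\hat f(x)-q\hat\sigma P(x),\ \hat f(x)+q\hat\sigma P(x)].\tag{2.1}$$

### 2.2 Reliability and the coverage rate

Following Wang (2021), we consider
$$\mathcal R_p=\big\|(f-\hat f)/|CI|\big\|_{L_p(\Omega)},\qquad \mathcal U=\{x\in\Omega:f(x)\notin CI(x)\},$$
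where $|CI|$ is the width and $0/0=0$. The coverage rate is $1-\mathrm{Vol}(\mathcal U)/\mathrm{Vol}(\Omega)$. We call the interval *$L_p$-reliable at $f$* if $\mathcal R_p$ stays bounded as $n\to\infty$. Wang's definition takes a supremum over a ball, in which the worst function may change with $n$. Here $f$ is fixed.

### 2.3 Reproducing kernel Hilbert spaces and the boundary coefficient

The reproducing kernel Hilbert space of $\Psi$ is $H^\nu(\mathbb R^d)$ with inner product $\langle u,w\rangle=\kappa^{-1}((1-\Delta)^\nu u,w)$, where $(\cdot,\cdot)$ is the $L_2$ pairing. Let $F$ be the extension of $f$ of least norm, and write $\|f\|=\|F\|$. The distribution
$$v=\kappa^{-1}(1-\Delta)^\nu F$$
is the unique element of $H^{-\nu}(\mathbb R^d)$ that is supported in $\Omega$ and satisfies $\Psi*v=f$ on $\Omega$.

Let $\rho$ be the signed distance to $\partial\Omega$, positive inside. Let $\Theta_a(t)=t_+^a/\Gamma(a+1)$, extended to $a\le-1$ by $\Theta_{a-1}=\Theta_a'$.

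**Proposition 2.1.** *There are $g,g_1\in C_c^\infty(\mathbb R^d)$, with $g$ supported in a tubular neighborhood of $\partial\Omega$, such that*
$$v=g\,\Theta_{-\nu}(\rho)+g_11_\Omega.\tag{2.2}$$
*The linear map $f\mapsto g|_{\partial\Omega}$ is onto $C^\infty(\partial\Omega)$.*

**Definition 2.1.** The function $f$ is *nondegenerate* if $g$ does not vanish identically on $\partial\Omega$.

The degenerate functions form a subspace of codimension two if $d=1$, and of infinite codimension otherwise. In the interior of $\Omega$, $v$ is a smooth function. It is bounded there if $\nu$ is an integer, and otherwise behaves like $g\rho^{-\nu}/\Gamma(1-\nu)$.

### 2.4 Problem settings and summary of results

We always assume that the measurement locations are quasi-uniform.

**Condition 2.1.** For constants $c,C>0$, we have $\sup_{x\in\Omega}\min_j|x-x_j|\le Cn^{-1/d}$ and $\min_{j\ne k}|x_j-x_k|\ge cn^{-1/d}$.

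The constants in $\lesssim$ and $\asymp$ may depend on $f,\Omega,\nu,p,q$ and Condition 2.1, but not on $n$, $X$ or $\mu$. Define the *bandwidth*
$$b=\max\{n^{-1/d},\ (\mu/n)^{1/(2\nu)}\}.$$
We show that the predictor has about $b^{-d}$ degrees of freedom, whereas $\hat\sigma^2$ divides by $n$. As a result, near the boundary the interval is too narrow by the factor $(nb^d)^{1/2}$. How far the failure spreads into $\Omega$ is determined by the size of $v$.

## 3 When the measurement locations are quasi-uniform

### 3.1 The unreliability caused by the jitter

**Theorem 3.1.** *Let $2\le p\le\infty$. There is $b_0>0$ such that, for all $n$ and $\mu\ge0$ with $b\le b_0$,*
$$\mathcal R_p\lesssim (nb^d)^{1/2}\,b^{1/p}.$$
*If $f$ is nondegenerate, then $\mathcal R_p\asymp(nb^d)^{1/2}b^{1/p}$.*

**Corollary 3.1.** *Let $f$ be nondegenerate, and let $\mu=0$ or $\mu\asymp n^\alpha$ with $\alpha<1$.*

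*(i) If $\mu=0$ or $\alpha\le1-2\nu/d$, then $\mathcal R_p\asymp n^{-1/(pd)}$.*

*(ii) If $\alpha>1-2\nu/d$, then*
$$\mathcal R_p\asymp n^{\frac12-\frac{1-\alpha}{2\nu}\left(\frac d2+\frac1p\right)}.$$

*Hence the interval is $L_p$-reliable at $f$ if and only if $\mu=0$ or $\alpha\le1-2\nu/(d+2/p)$.*

For smooth functions, part (i) replaces the bound $O(n^{1/2})$ of Karvonen et al. (2020) by the exact order $1$. By part (ii), a constant jitter always destroys $L_\infty$-reliability. It destroys even $L_2$-reliability when the smoothness parameter exceeds $1/2$, which includes the popular choices $3/2$ and $5/2$.

**Remark 3.1.** The excluded value $\nu=1$ forces $d=1$ and affects only the lower bounds. In that case the singular part of $v$ consists of two point masses, which interpolation reproduces exactly if $X$ contains the end points.

### 3.2 Some reliable confidence intervals

Dropping the factor $1/n$ from $\hat\sigma^2$, as in Wang (2021, Section 3.2), gives a reliable interval. By Theorem 3.1, however, it is too wide by a factor of order $b^{-d/2}$. We consider three other modifications.

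- **(a)** Replace $P^2$ by $P^2+\mu$ in (2.1), as one would to predict a noisy response.
- **(b)** Replace $\hat\sigma^2$ by $Q/\mathrm{df}$, where $\mathrm{df}=\mathrm{tr}\{R(R+\mu I_n)^{-1}\}$.
- **(c)** Add a fixed jitter $\mu_0>0$ to the covariance matrix instead. That is, let $\check\sigma^2$ maximize the likelihood of $N(0,\sigma^2R+\mu_0I_n)$, and use (2.1) with $\check\sigma$ and $\mu=\mu_0/\check\sigma^2$.

Modification (b) is close to the re-estimation formula of MacKay (1992), which is the likelihood equation in (c).

**Theorem 3.2.** *Let $f$ be nondegenerate and $2\le p\le\infty$. In (a) and (b), assume $\mu/n\to0$. For all large $n$, each modified interval satisfies*
$$\mathcal R_p\asymp b^{1/p},\qquad \sup_{x\in\Omega}|CI(x)|\asymp\|f-\hat f\|_{L_\infty(\Omega)}\asymp b^\nu,\qquad \mathrm{Vol}(\mathcal U)\lesssim b.$$
*In (c), $b\asymp n^{-1/(2\nu+d)}$.*

Modifications (a) and (b) leave the predictor unchanged, while (c) slows its convergence.

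## 4 When the measurement locations form a grid

Let $X=\Omega\cap(x_0+h\mathbb Z^d)$ with $h\to0$. Condition 2.1 then holds. For $\mu>0$, define
$$\lambda=\mu h^d,\qquad \ell=(\lambda/\kappa)^{1/(2\nu)},\qquad J=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{d\omega}{1+|\omega|^{2\nu}},\qquad \tau_n=q\|f\|\sqrt{\frac{J}{n\lambda\ell^d}}.$$
If $\mu\asymp n^\alpha$, then $\tau_n\asymp n^{(d-\alpha(2\nu+d))/(4\nu)}$. When the jitter determines the bandwidth, we show that $\mathcal U$ is approximately $\{|v|>\tau_n\}$ at distances much larger than $b$ from the boundary.

**Theorem 4.1.** *Let $f$ be nondegenerate, and let $\mu=0$ or $\mu\asymp n^\alpha$ with $\alpha<1$.*

*(i) If $\mu=0$ or $\alpha\le1-2\nu/d$, then $\mathrm{Vol}(\mathcal U)\lesssim n^{-1/d}$.*

*(ii) Let $1-2\nu/d<\alpha<d/(2\nu+d)$. If $\nu$ is an integer, then*
$$\mathrm{Vol}(\mathcal U)=n^{-(1-\alpha)/(2\nu)+o(1)}.$$
*If $\nu$ is not an integer, then*
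$$\mathrm{Vol}(\mathcal U)=(1+o(1))\big(|\Gamma(1-\nu)|\,\tau_n\big)^{-1/\nu}\int_{\partial\Omega}|g|^{1/\nu}\,dS\ \asymp\ n^{-\frac{d-\alpha(2\nu+d)}{4\nu^2}}.\tag{4.1}$$

*(iii) If $\alpha\ge d/(2\nu+d)$ and $\tau_n\to\tau\in[0,\infty)$, then*
$$\mathrm{Vol}\{|v|>\tau\}\le\liminf\mathrm{Vol}(\mathcal U)\le\limsup\mathrm{Vol}(\mathcal U)\le\mathrm{Vol}\{|v|\ge\tau\},$$
*where the level sets are taken in the interior of $\Omega$.*

For $d=1$, the integral in (4.1) is a sum over the two end points.

A constant jitter falls under (ii). The coverage rate tends to one, but for noninteger $\nu$ it does so only at the rate $n^{-d/(4\nu^2)}$. For smoothness parameters $3/2$ and $5/2$, this slow case occurs exactly in even dimensions.

By (iii), the coverage rate tends to zero if $\alpha>d/(2\nu+d)$ and $v\ne0$ almost everywhere in $\Omega$. The critical exponent $d/(2\nu+d)$ is the one Wang (2021) finds for noisy data, although here there is no noise.

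## 5 A numerical example revisited

The example in Wang (2021, Section 5) has $\Omega=[0,1]$, $\nu=7/2$, grid points, $\mu=10^{-8}$, and
$$f(x)=\sin(4x)-\frac{0.001/\pi}{(x-1.57)^2+0.05^2}.\tag{5.1}$$

**Proposition 5.1.** *The function (5.1) is nondegenerate for $\nu=7/2$. Consequently, as $n\to\infty$:*

| | $\mathcal R_4^4$ | $\mathrm{Vol}(\mathcal U)$ |
|---|---|---|
| $\mu=0$ | $\asymp n^{-1}$ | $O(n^{-1})$ |
| fixed $\mu>0$ | $\asymp n^{11/7}$ | $\asymp n^{-1/49}$ |

Thus the interval without a jitter is reliable for this function. The jitter $10^{-8}$ determines the bandwidth once $n\ge22$, hence throughout the reported range $40\le n\le400$. The reported slope $1.548$ is close to $11/7\approx1.571$.

We have not repeated the computation, and this agreement should be read with care, since $nb$ only ranges from about $2$ to $12$. In particular, the reported ratio with a constant variance increases over this range, whereas Theorem 3.1 implies that its fourth power eventually has order $n^{-3/7}$.

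## 6 Conclusions and discussion

For a fixed smooth function, maximum likelihood gives the Matérn interval a width of the right order. A jitter in the correlation matrix upsets this balance once $\mu$ is large compared with $n^{1-2\nu/d}$. We have determined the resulting loss of reliability and coverage, and shown that it can be repaired without changing the predictor.

Some cases remain open. The proofs use a smooth boundary, so they do not cover cubes for $d\ge2$. They use the Matérn spectral density itself and not only its order of decay. Finally, the range parameter is held fixed and rounding errors are ignored.

# Appendix

## A Notation

Let $B_L=B(0,L)$. A *cutoff* is a $C_c^\infty$ function with values in $[0,1]$, and $\chi\prec\eta$ means that $\eta=1$ near the support of $\chi$. Constants may depend on fixed cutoffs. We write $|u|_{\nu,B}$ for the Sobolev–Slobodeckij seminorm, normalized so that $|u|_{\nu,\mathbb R^d}^2=((-\Delta)^\nu u,u)$.

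We take $\mu>0$. The estimates (C.5) and (C.6) below are uniform in $\mu$, and extend to $\mu=0$ by letting $\mu\downarrow0$ with $X$ fixed.

Put $e=F-\hat f$, and on $H^\nu(\mathbb R^d)$ define
$$a(u,w)=\langle u,w\rangle+\mu^{-1}\sum_ju(x_j)w(x_j),\qquad \|u\|_a^2=a(u,u).$$
Since $\hat f=\mu^{-1}\sum_je(x_j)\Psi(\cdot-x_j)$, we have
$$a(e,\phi)=(v,\phi)\quad(\phi\in H^\nu),\qquad Q=\langle F,\hat f\rangle=\|f\|^2-\|e\|_a^2.\tag{A.1}$$
The function $\Psi(\cdot-x)-\mathbf r(\cdot)^T(R+\mu I_n)^{-1}\mathbf r(x)$ represents evaluation at $x$ with respect to $a$. Hence
$$P(x)=\sup\{|\phi(x)|:\|\phi\|_a\le1\}.\tag{A.2}$$

For $z\in\Omega$ and $r>0$, let $u_{z,r}(y)=u(z+ry)$, $\Omega_{z,r}=(\Omega-z)/r$, $y_j=(x_j-z)/r$ and $A_r=(r^2-\Delta)^\nu$. Define
$$a_{z,r}(u,w)=(A_ru,w)+\kappa r^{2\nu-d}\mu^{-1}\sum_ju(y_j)w(y_j),$$
with norm $\|\cdot\|_{z,r}$. Then $a_{z,r}(u_{z,r},w_{z,r})=\kappa r^{2\nu-d}a(u,w)$. If $\chi(0)=1$, (A.2) gives
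$$|u(z)|\lesssim P(z)\,r^{d/2-\nu}\|\chi u_{z,r}\|_{z,r}.\tag{A.3}$$

Away from the origin, the kernel of $A_r$ is bounded by $C|y|^{-d-2\nu}$, uniformly in $r\ge0$. This is standard for $r=0,1$ and follows by scaling otherwise. The kernel vanishes there if $\nu$ is an integer. Put
$$T(u)=\int|u(y)|(1+|y|)^{-d-2\nu}dy,\qquad [u]_L=\|u(L\,\cdot)\|_{H^\nu(B_1)}.$$
If $u\in H^\nu_{\rm loc}$ and $T(u)<\infty$, then $A_ru$ is well defined in $H^{-\nu}_{\rm loc}$. Also,
$$T(u)\lesssim\sum_{j\ge0}2^{-2\nu j}\|u(2^j\cdot)\|_{L_2(B_1)}.\tag{A.4}$$

Finally, the Fourier transform of $\Theta_{-\nu}$ has modulus $|\omega|^{\nu-1}$. As $\nu>1/2$, it follows that $\Theta_{-\nu}\in H^{-\nu}(\mathbb R)$.

## B Proof of Proposition 2.1

For $a>-1$, let $\mathcal E_a$ consist of the functions that vanish outside $\Omega$, are smooth inside, and are smooth multiples of $\Theta_a(\rho)$ near $\partial\Omega$. For lower indices, $\mathcal E_{a-1}$ is spanned by the images of $\mathcal E_a$ under first order differential operators with smooth coefficients.

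We use the following result of Grubb (2015, Proposition 1 and Theorem 2). Let $\mathcal P$ be a classical elliptic pseudodifferential operator of type $a$ with factorization index $a$. Let $v\in H^s$, $s>a-1/2$, be supported in $\Omega$. Then the restriction of $\mathcal Pv$ to the interior of $\Omega$ is smooth up to the boundary if and only if $v\in\mathcal E_a$.

Take $\mathcal P=\kappa(1-\Delta)^{-\nu}$. Its symbol has an expansion in the even functions $|\omega|^{-2\nu-2k}$, so it has type $-\nu$. The factorization
$$|\omega|^{-2\nu}=(|\omega'|+i\omega_d)^{-\nu}(|\omega'|-i\omega_d)^{-\nu}$$
shows that the index is $-\nu$. With $s=-\nu$ we obtain $v\in\mathcal E_{-\nu}$. The identity $t\Theta_a=(a+1)\Theta_{a+1}$ then reduces $v$ to the form (2.2).

Conversely, for any $g$, the distribution $g\Theta_{-\nu}(\rho)$ lies in $H^{-\nu}\cap\mathcal E_{-\nu}$. It therefore corresponds to a smooth $f$. ∎

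## C Proof of Theorem 3.1

We first state four lemmas, which are proved in Appendix G. Throughout, $b$ is sufficiently small.

**Lemma C.1.** *For $u\in H^\nu$ and $z\in\Omega$,*
$$\|u_{z,b}\|_{H^\nu(B_1)}\lesssim b^{\nu-d/2}\|u\|_a,\qquad P(z)\lesssim b^{\nu-d/2},\qquad \|u/P\|_{L_2(\Omega)}\lesssim b^{d/2}\|u\|_a.$$
*Consequently $\|u\|_{L_2(\Omega)}\lesssim b^\nu\|u\|_a$, and after rescaling,*
$$\|u\|_{L_2(\Omega_{z,r})}\lesssim(b/r)^\nu\|u\|_{z,r}.\tag{C.1}$$

**Lemma C.2.** *We have $\|e\|_a\lesssim b^{1/2}$. For $r\le1$ and $\phi\in H^\nu$ supported in a fixed ball,*
$$|a_{z,r}(e_{z,r},\phi)|\lesssim b^{1/2}r^{\nu-1/2}\|\phi\|_{z,r}.$$

**Lemma C.3.** *Let $\chi\prec\eta$ and $0\le r\le1$. Let $\mathfrak a(u,w)=(A_ru,w)+\sum_jm_ju(y_j)w(y_j)$, with finitely many $m_j\ge0$. Suppose $u\in H^\nu_{\rm loc}$, $T(u)<\infty$, and*
$$|\mathfrak a(u,\chi^2u)|\le\delta\,\mathfrak a(\chi^2u,\chi^2u)^{1/2}.$$
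*Then, with constants depending only on $\chi,\eta,\nu,d$,*
$$\|\chi u\|_{H^\nu}^2\lesssim\mathfrak a(\chi u,\chi u)\lesssim\delta^2+\|\eta u\|_{H^{\nu-1/2}}^2+T(u)\|\chi u\|_{L_2}.$$
*The last term is absent if $\nu$ is an integer.*

**Lemma C.4.** *Suppose $[u]_L\lesssim L^{\nu-1/2}$ for $L\ge1$, $u=0$ on a closed half-space, and $A_0u=0$ on its complement. Then $u=0$.*

**Step 1: A compactness statement.** Consider any sequence of designs and jitters, points $z_k\in\Omega$, and radii $r_k\to0$. Let $u_k$ be a scalar multiple of $e_{z_k,r_k}$, and let $\Omega_k=\Omega_{z_k,r_k}$. Suppose that, for every $L\ge1$,
$$[u_k]_L\le CL^{\nu-1/2},\qquad \|u_k\|_{L_2(\Omega_k\cap B_L)}\to0.\tag{C.2}$$
We claim that $u_k\to0$ in $H^{\nu-1/2}_{\rm loc}$ and locally uniformly, and that $T(u_k)\to0$.

By compact embedding, any subsequence has a further subsequence that converges in both senses to some $u$ with the same growth bound. By (A.4) and dominated convergence, $T(u_k-u)\to0$. We may assume that $\Omega_k$ converges to a set $H$, which is a half-space or $\mathbb R^d$. Then $u=0$ on $H$.

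By (A.1), $A_{r_k}u_k=0$ outside $\Omega_k$. For $\phi\in C_c^\infty$, the functions $A_{r_k}\phi$ converge pointwise to $A_0\phi$ and are bounded by $C(1+|y|)^{-d-2\nu}$. Hence $A_0u=0$ outside $H$. Lemma C.4 gives $u=0$, which proves the claim.

**Step 2: A bound at every scale.** We show that
$$\|e_{z,r}\|_{H^\nu(B_1)}\lesssim b^{1/2}r^{\nu-1/2}\qquad(z\in\Omega,\ r\ge b).\tag{C.3}$$
Let
$$M(K)=\sup_{z\in\Omega,\ r\ge Kb}r^{1/2-\nu}\|e_{z,r}\|_{H^\nu(B_1)}.$$
By scaling and Lemma C.2, $\|e_{z,r}\|_{H^\nu}\lesssim r^{-d/2}\max(1,r)^\nu b^{1/2}$. Thus the terms with $r\ge r_0$ are at most $C(r_0)b^{1/2}$, and $M(K)$ is finite. It suffices to find $K$ such that $M(K)\le Kb^{1/2}$ whenever $b\le1/K$, because radii in $[b,Kb]$ can then be compared with $Kb$.

Suppose there is no such $K$. For each $k$ there are then a design and a jitter with $b_k\le1/k$ and $M_k:=M(k)>kb_k^{1/2}$. Choose $z_k$ and $r_k\ge kb_k$ attaining at least $M_k/2$. The preceding bound forces $r_k\to0$. The functions $u_k=e_{z_k,r_k}/(M_kr_k^{\nu-1/2})$ satisfy
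$$[u_k]_1\ge1/2,\qquad [u_k]_L\le L^{\nu-1/2}\quad(L\ge1).$$

For each fixed cutoff $\chi$, Lemma C.2 shows that Lemma C.3 applies to $u_k$ with $\delta\lesssim1/k$. Hence $\|\chi u_k\|_{z_k,r_k}$ is bounded, and (C.1) gives $\|\chi u_k\|_{L_2(\Omega_k)}\lesssim k^{-\nu}$. So (C.2) holds. By Step 1, all terms on the right in Lemma C.3 tend to zero. Therefore $[u_k]_1\to0$, a contradiction. This proves (C.3).

Combining (C.3) with (A.4) and Lemmas C.2 and C.3, we get, for each cutoff $\chi$,
$$\|\chi e_{z,r}\|_{z,r}+T(e_{z,r})\lesssim b^{1/2}r^{\nu-1/2}\qquad(b\le r\le1).\tag{C.4}$$

**Step 3: The upper bound.** Taking $r=b$ in (A.3) and (C.4) gives $|e|/P\lesssim b^{d/2}$ on $\Omega$. Lemmas C.1 and C.2 give $\|e/P\|_{L_2(\Omega)}\lesssim b^{(d+1)/2}$. By Hölder's inequality,
$$\|e/P\|_{L_p(\Omega)}\lesssim b^{d/2+1/p}.\tag{C.5}$$
By (A.1), $n\hat\sigma^2=\|f\|^2-O(b)$. The upper bound follows.

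**Step 4: The lower bound.** Let $f$ be nondegenerate, and let $\Sigma$ be the part of $\partial\Omega$ where $|g|\ge\frac12\max_{\partial\Omega}|g|$. We claim that, for some $K$,
$$\|b^{-\nu}e_{z,b}\|_{L_2(\Omega_{z,b}\cap B_K)}\ge1/K\qquad(z\in\Sigma,\ b\le1/K).$$
Otherwise, by (C.3), there is a sequence $u_k=b^{-\nu}e_{z_k,b}$ satisfying (C.2), with $b=b_k\to0$ and $z_k\to z\in\Sigma$. Rescaling (A.1) gives
$$m_k:=\mu^{-1}b^{2\nu-d}\sum_ju_k(y_j)\delta_{y_j}=b^\nu v_{z_k,b}-\kappa^{-1}A_bu_k.$$
By Step 1, $A_bu_k\to0$ as distributions. Let $N$ be the inward normal at $z$. Then $\rho(z_k+by)/b\to N^Ty$ in $C^\infty_{\rm loc}$, so (2.2) and the homogeneity of $\Theta_{-\nu}$ give
$$m_k\to g(z)\Theta_{-\nu}(N^Ty)\ne0.$$
Along a subsequence, one of two cases occurs.

*Case 1: $\mu=nb^{2\nu}$.* The factor in $m_k$ is $(nb^d)^{-1}$, and a fixed ball contains $O(nb^d)$ points $y_j$. Since $u_k\to0$ locally uniformly, $m_k\to0$. This is a contradiction.

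*Case 2: $b=n^{-1/d}$.* The points $y_j$ are uniformly separated. Testing against small bumps shows that the weights of $m_k$ are locally bounded, so the limit is a measure on a discrete set. But $\Theta_{-\nu}(N^Ty)$ is such a measure only if $d=\nu=1$. This is again a contradiction.

The claim follows. Summing it over at least $cb^{1-d}$ disjoint balls centered in $\Sigma$ gives
$$\|e\|_{L_2(S)}\gtrsim b^{\nu+1/2},\qquad S=\{x\in\Omega:\rho(x)\le Kb\}.\tag{C.6}$$
Since $\mathrm{Vol}(S)\lesssim b$, Hölder's inequality gives $\|e\|_{L_p(\Omega)}\gtrsim b^{\nu+1/p}$. Together with $\hat\sigma P\lesssim n^{-1/2}b^{\nu-d/2}$, this proves the lower bound. ∎

## D Proof of Theorem 3.2

By (C.5), (C.6) and Lemma C.1, $\|e\|_{L_p(\Omega)}\asymp b^{\nu+1/p}$ when $b$ is small. It is therefore enough to prove $|CI|\lesssim b^\nu$ and $\mathcal R_p\lesssim b^{1/p}$ for all $p\in[2,\infty]$. The reverse inequalities then follow, and $\mathrm{Vol}(\mathcal U)\le4\mathcal R_2^2$.

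**(a)** The width is at most $Cn^{-1/2}(b^{\nu-d/2}+\mu^{1/2})\lesssim b^\nu$. If $b=n^{-1/d}$, the bound on $\mathcal R_p$ follows from Theorem 3.1, because the interval contains (2.1). Otherwise the width is at least $c(\mu/n)^{1/2}=cb^\nu$, which also gives the bound.

**(b)** By (C.5) and Lemma C.1, it suffices to show $\mathrm{df}\asymp b^{-d}$. This is clear for $\mu=0$. For $\mu>0$, we have $\mathrm{df}=\mu^{-1}\sum_jP(x_j)^2$, so
$$\mathrm{df}\lesssim\min(n,nb^{2\nu-d}/\mu)\le b^{-d}.$$
For the lower bound, take $\phi=\chi((\cdot-x_j)/b)$ with $\chi(0)=1$. Then
$$\|\phi\|_a^2\lesssim b^{d-2\nu}+nb^d/\mu\lesssim nb^d/\mu.$$
By (A.2), $P(x_j)^2\gtrsim\mu/(nb^d)$, and hence $\mathrm{df}\gtrsim b^{-d}$.

**(c)** In terms of $\mu=\mu_0/\sigma^2$, minus twice the log-likelihood is, up to a constant,
$$D(\mu)=\log\det(I_n+R/\mu)+\mu Q/\mu_0.$$
Its derivative satisfies
$$\mu D'(\mu)=-\mathrm{df}+\mu\|\hat f\|^2/\mu_0.$$
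Put $t=\mu/n$. Since $\mathrm{tr}R=n$, we have $\mathrm{df}\le1/t$. Moreover,
$$\|\hat f\|^2\ge\frac{Y^TRY}{(n+\mu)^2}\ge\frac{|Y|^4}{(n+\mu)^2\,Y^TR^{-1}Y}\gtrsim(1+t)^{-2},$$
because $|Y|^2\gtrsim n$ and $Y^TR^{-1}Y\le\|f\|^2$. Thus, for large $n$, $D'>0$ whenever $t\ge Cn^{-1/2}$. Also $D\to\infty$ as $\mu\to0$.

Minimizers therefore exist, are stationary, and satisfy $\mu/n\to0$. By Lemma C.2, $\|\hat f\|\to\|f\|$, so
$$\check\sigma^2=\|\hat f\|^2/\mathrm{df}\asymp b^d.$$
We conclude as in (b). Finally, $\mu\asymp b^{-d}$ and the definition of $b$ give $b\asymp n^{-1/(2\nu+d)}$. ∎

## E Proof of Theorem 4.1

Part (i) follows from $\mathrm{Vol}(\mathcal U)\le4\mathcal R_2^2$. In the other parts, $\ell\asymp b\to0$ and $h/b\to0$. We use two more lemmas, proved in Appendix G.

**Lemma E.1.** *Let $b\le r\le1$ and $\rho(z)\ge2r$. Suppose $u\in H^\nu$ satisfies $|a_{z,r}(u,\phi)|\le\delta\|\phi\|_{z,r}$ for all $\phi\in H^\nu$ supported in $B_1$. For cutoffs $\chi\prec\eta$ supported in $B_1$ and any fixed $k\in\mathbb N$,*
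$$\|\chi u\|_{z,r}\lesssim\delta+(b/r)^\nu T(u)+(b/r)^k\|\eta u\|_{z,r}.$$
*The middle term is absent if $\nu$ is an integer.*

**Lemma E.2.** *Suppose $h/b\to0$, $s\le1$ and $s/b\to\infty$. Then*
$$\int_{\rho\ge s}(e/\lambda-v)^2dx=o(s^{1-2\nu}),\qquad \sup_{\rho(x)\ge s}\left|\frac{\ell^dP(x)^2}{\lambda}-J\right|\to0.$$

As $n\hat\sigma^2\to\|f\|^2$, the second statement gives
$$q\hat\sigma P/\lambda=(1+o(1))\tau_n\quad\text{uniformly on }\{\rho\ge s\}.\tag{E.1}$$

**Case 1: Part (iii).** For fixed $s>0$, on $\{\rho\ge s\}$ we have $e/\lambda\to v$ in measure and $q\hat\sigma P/\lambda\to\tau$ uniformly. This gives the asserted inequalities on that set. Now let $s\downarrow0$.

**Case 2: Part (ii), $\nu$ not an integer.** Put $s=\tau_n^{-1/\nu}$. Then $s\to0$ and $s/b\asymp(nb^d)^{1/(2\nu)}\to\infty$.

Fix $\epsilon\in(0,1/2)$ and apply Lemma E.2 on $\{\rho\ge\epsilon s\}$. By Chebyshev's inequality, $|e/\lambda-v|\le\epsilon\tau_n$ there, except on a set of volume $o(s)$. The rest of $\Omega$ has volume at most $C\epsilon s$. By (E.1),
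$$\mathrm{Vol}(\mathcal U)\le\mathrm{Vol}\{|v|>(1-2\epsilon)\tau_n\}+C\epsilon s+o(s),$$
$$\mathrm{Vol}(\mathcal U)\ge\mathrm{Vol}\{|v|>(1+2\epsilon)\tau_n\}-C\epsilon s-o(s).$$
In the interior, $v=g\rho^{-\nu}/\Gamma(1-\nu)+O(1)$. Use normal coordinates and substitute $\rho=st$. For each $\theta>0$, dominated convergence gives
$$s^{-1}\mathrm{Vol}\{|v|>\theta\tau_n\}\to(\theta|\Gamma(1-\nu)|)^{-1/\nu}\int_{\partial\Omega}|g|^{1/\nu}dS.$$
Letting $\epsilon\downarrow0$ proves (4.1).

**Case 3: Part (ii), $\nu$ an integer.** We have $|e|\lesssim b^\nu$ on $\Omega$ and $\mathrm{Vol}(S)\lesssim b$. So (C.6) implies $|e|\gtrsim b^\nu$ on a set of volume at least $cb$. Since $\hat\sigma P=o(b^\nu)$, this set eventually lies in $\mathcal U$.

For the upper bound, let $r=bn^\gamma$ with small $\gamma>0$, and let $\rho(z)\ge2r$. As $v$ is bounded in the interior, (A.1) and (C.1) show that Lemma E.1 applies to $e_{z,r}$ with $\delta\lesssim r^\nu b^\nu$. Choose $k$ with $n^{-\gamma k}\le b^\nu$. Then (C.4) gives $\|\chi e_{z,r}\|_{z,r}\lesssim r^\nu b^\nu$, and by (A.3),
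$$\frac{|e(z)|}{\hat\sigma P(z)}\lesssim n^{1/2}r^{d/2}b^\nu\asymp\frac{n^{\gamma d/2}}{\tau_n}\to0.$$
Hence $\mathcal U\subset\{\rho<2bn^\gamma\}$ eventually, for every small $\gamma>0$. ∎

## F Proof of Proposition 5.1

We allow complex functions and write $D=d/dx$. Let $\|\cdot\|_m$ be the least-extension norm on $[0,1]$ associated with $((1-D^2)^mu,\bar u)$. It increases with $m$ and is invariant under $x\mapsto1-x$. For integer $m$,
$$\|u\|_m^2=\int_0^1|(1+D)^mu|^2+2\sum_{k=0}^{m-1}|(1+D)^k(1-D)^{m-1-k}u(0)|^2.\tag{F.1}$$
To see this, start from $\int_{\mathbb R}|(1+D)^mu|^2$ and apply $|w+w'|^2-|w-w'|^2=2(|w|^2)'$ repeatedly on $(-\infty,0)$. Then extend $u$ by a solution of $(1-D)^mu=0$ on the left and of $(1+D)^mu=0$ on the right.

Below, norms and inner products without a subscript have $m=7/2$. If $u$ is degenerate, (2.2) shows that its distribution $v$ has $v'\in H^{-\nu}$. So $v'$ is the distribution corresponding to $u'$, and $\langle u',\psi\rangle=-\langle u,\psi'\rangle$ for smooth $\psi$. With $\mathcal D=D-4i$, this gives
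$$\langle\mathcal Du,\psi\rangle=-\langle u,\mathcal D\psi\rangle.\tag{F.2}$$

Write (5.1) as $f=\sin(4x)-\varphi$, and suppose $f$ is degenerate. Put
$$c=\tfrac12(1/\sin2+i/\cos2),\qquad E=\exp(4i(x-\tfrac12)),\qquad w=c\varphi(x)+\bar c\varphi(1-x).$$
Then $|c|=1/|\sin4|<1.33$, and $cf(x)+\bar cf(1-x)=E-w$ is degenerate. Let $\psi=(x-\frac12)E$, so that $\mathcal DE=0$ and $\mathcal D\psi=E$. By (F.2),
$$\|E\|(\|E\|-\|w\|)\le\|\mathcal Dw\|\,\|\psi\|.\tag{F.3}$$

Formula (F.1) gives
$$\|E\|_3^2=17^3+6\cdot17^2>81^2,$$
$$\|\psi\|_4^2\le17^3\left\{\tfrac{17}{12}+16+8\left(\tfrac12+\tfrac3{\sqrt{17}}\right)^2\right\}<384^2.$$
Factoring the denominator of $\varphi$ and using the Leibniz rule, we get
$$|\varphi^{(k)}(x)|\le3.2\cdot10^{-4}(k+1)!\,(1.57-x)^{-k-2}.$$
For $k=0,\dots,5$, the $L_2(0,1)$-norms of $\varphi^{(k)}$ are therefore at most $0.001$, $0.002$, $0.006$, $0.033$, $0.26$ and $2.5$. Also $|\varphi^{(k)}(0)|\le0.003$ for $k\le4$. By (F.1), $\|\varphi\|_4<0.45$ and $\|\varphi'\|_4<3.8$. Hence $\|w\|<1.2$ and $\|\mathcal Dw\|<15$.

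The left side of (F.3) thus exceeds $81\cdot79.8>6400$, while the right side is less than $15\cdot384=5760$. So $f$ is nondegenerate, and the table follows from Corollary 3.1 and Theorem 4.1. ∎

## G Proofs of the lemmas

### G.1 Proof of Lemma C.1

Fix finitely many small closed balls in $B_1$ such that any choice of one point from each is unisolvent for polynomials of degree less than $\nu$. By convexity, $\Omega\cap B(z,Kb)$ contains a ball of radius $cKb$ when $Kb\le1$. Map $B_1$ onto it by a similarity. For a large fixed $K$, Condition 2.1 ensures that the image of each small ball contains at least $nb^d$ points of $X$. Let $\xi_i$ be a point of $X$ in the $i$th image where $|u|$ is smallest, and put
$$G_z=|u|_{\nu,B(z,Kb)}^2+\mu^{-1}\sum_{x_j\in B(z,Kb)}u(x_j)^2.$$
Then $u(\xi_i)^2\le\mu G_z/(nb^d)\le b^{2\nu-d}G_z$.

By the Bramble–Hilbert lemma (Dupont and Scott, 1980), $u_{z,b}$ is within $C|u_{z,b}|_{\nu,B_K}$ of a polynomial of degree less than $\nu$, in $H^\nu(B_K)$ and hence uniformly. This polynomial is controlled by its values at the points $(\xi_i-z)/b$. Therefore
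$$\|u_{z,b}\|_{H^\nu(B_K)}^2\lesssim b^{2\nu-d}G_z.$$
Since $G_z\lesssim\|u\|_a^2$, the first claim follows, and (A.2) gives the second.

Next, (A.3) with $r=b$ and $\chi$ supported in $B_1$ gives $u(z)^2\lesssim P(z)^2G_z$. By Fubini's theorem, $\int_\Omega G_z\,dz\lesssim b^d\|u\|_a^2$. This proves the third claim. ∎

### G.2 Proof of Lemma C.2

The distribution $\Theta_{-\nu}\in H^{-\nu}(\mathbb R)$ is supported in $[0,\infty)$, so it is a bounded functional on $H^\nu(0,\infty)$. By homogeneity,
$$|(\Theta_{-\nu},\Phi)|\lesssim b^{1/2}\big(|\Phi|_{\nu,\mathbb R}+b^{-\nu}\|\Phi\|_{L_2(0,\infty)}\big).$$
Let $\phi$ be supported in a ball of radius $r\in(0,\infty]$. Apply this inequality on each normal line, with $\Phi$ equal to $g\phi$ times the Jacobian of normal coordinates. The boundary points for which $\Phi\not\equiv0$ have surface measure $O(\min(r,1)^{d-1})$. The Cauchy–Schwarz inequality gives
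$$|(v,\phi)|\lesssim b^{1/2}\min(r,1)^{(d-1)/2}\big(\|\phi\|_{H^\nu}+b^{-\nu}\|\phi\|_{L_2(\Omega)}\big).$$
The term $g_11_\Omega$ obeys the same bound because $\nu>1/2$. By Lemma C.1, the last factor is $O(\|\phi\|_a)$. Taking $\phi=e$ in (A.1) gives the first claim, and rescaling gives the second. ∎

### G.3 Proof of Lemma C.3

For functions supported in a fixed compact set, $(A_ru,u)\asymp\|u\|_{H^\nu}^2$ uniformly in $r\in[0,1]$. This gives the first inequality, and also $\mathfrak a(\chi^2u,\chi^2u)\lesssim\mathfrak a(\chi u,\chi u)$.

The finite sums cancel in the difference
$$\mathfrak a(\chi u,\chi u)-\mathfrak a(u,\chi^2u)=([A_r,\chi]\eta u,\chi u)-(A_r((1-\eta)u),\chi^2u).$$
The symbol of $A_r$ has gradient at most $2\nu(1+|\omega|^2)^{\nu-1/2}$, and the Fourier transform of $\chi$ decays rapidly. By Peetre's and Young's inequalities, the commutator is uniformly bounded from $H^{\nu-1/2}$ to $H^{1/2-\nu}$. So the first term is $O(\|\eta u\|_{H^{\nu-1/2}}^2)$.

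By the kernel bound, the second term is $O(T(u)\|\chi u\|_{L_2})$, and it vanishes for integer $\nu$. Finally, $|\mathfrak a(u,\chi^2u)|\le C\delta^2+\frac12\mathfrak a(\chi u,\chi u)$, which completes the proof. ∎

### G.4 Proof of Lemma C.4

We may take the half-space to be $\{y_d\le0\}$. For $\theta\le\nu-1/2$, let $\mathcal L_\theta$ be the space of solutions with $[u]_L\lesssim L^\theta$ for $L\ge1$. By Sobolev embedding, $\mathcal L_\theta=\{0\}$ for $\theta<0$. It thus suffices to show that $\mathcal L_{\theta-1/2}=\{0\}$ implies $\mathcal L_\theta=\{0\}$.

Let $u\in\mathcal L_\theta$, and put $w=u(\cdot+\zeta)-u$ for a fixed $\zeta$ with $\zeta_d=0$. Then $w(L\,\cdot)$ is a difference of $u(L\,\cdot)$ with step $\zeta/L$. Hence, using also (A.4),
$$\|\eta\,w(L\,\cdot)\|_{H^{\nu-1/2}}+T(w(L\,\cdot))\lesssim L^{\theta-1/2}.$$
By translation and mollification, $\chi^2w(L\,\cdot)$ is an $H^\nu$-limit of functions in $C_c^\infty(\{y_d>0\})$ with uniformly bounded supports. So Lemma C.3 applies with $r=\delta=0$ and no finite sum. It gives $w\in\mathcal L_{\theta-1/2}$, and so $w=0$.

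Thus $u$ depends only on $y_d$. Testing with product functions shows that it satisfies the hypotheses of the lemma with $d=1$.

Let $\mathcal H$ be the completion of $C_c^\infty(0,\infty)$ under $|\cdot|_{\nu,\mathbb R}$. For $\phi\in C_c^\infty(0,\infty)$ we have $\phi=\Theta_{\nu-1}*(\Theta_{-\nu-1}*\phi)$. The inner convolution is supported in $[0,\infty)$ and has $L_2$-norm $|\phi|_{\nu,\mathbb R}$. Hence $|\phi(t)|\lesssim t^{\nu-1/2}|\phi|_{\nu,\mathbb R}$, and point evaluations are continuous on $\mathcal H$.

Take $\chi=1$ near zero. The functions $u_L=\chi(\cdot/L)u$ lie in $\mathcal H$, and the growth bound gives $|u_L|_{\nu,\mathbb R}\lesssim1$. For $\phi\in C_c^\infty(0,\infty)$,
$$(A_0u_L,\phi)\to(A_0u,\phi)=0.$$
So $u_L\to0$ weakly in $\mathcal H$, hence pointwise. Therefore $u=0$. ∎

### G.5 Proof of Lemma E.1

Since $B_1\subset\Omega_{z,r}$, (C.1) and interpolation between $L_2$ and $H^\nu$ give
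$$\|\chi u\|_{L_2}\lesssim(b/r)^\nu\|\chi u\|_{z,r},\qquad \|\eta u\|_{H^{\nu-1/2}}\lesssim(b/r)^{1/2}\|\eta u\|_{z,r}.$$
Lemma C.3 then gives the claim with $1/2$ in place of $k$. Iterate $2k$ times along a chain of cutoffs between $\chi$ and $\eta$. ∎

### G.6 Proof of Lemma E.2

**The prediction error.** Let $\rho(z)\ge s$ and $r=c\rho(z)$, where $c\le1/2$ is fixed so that $r\le1$. Put $\epsilon=\ell/r$, which tends to zero uniformly in $z$. For the grid,
$$a_{z,r}(u,\phi)=(A_ru,\phi)+\epsilon^{-2\nu}(h/r)^d\sum_ju(y_j)\phi(y_j).$$
Let $w=\chi_1r^\nu v_{z,r}$, where the cutoff $\chi_1$ equals one on $B_1$ and is supported in $B_{3/2}$. By (2.2), each derivative of $w$ is uniformly bounded. Set
$$u=r^{-\nu}e_{z,r}-\kappa\epsilon^{2\nu}w,$$
so that $u=r^{-\nu}(e-\lambda v)_{z,r}$ on $B_1$. For $\phi$ supported in $B_1$, (A.1) gives
$$\kappa^{-1}a_{z,r}(u,\phi)=\int w\phi-(h/r)^d\sum_j(w\phi)(y_j)-\epsilon^{2\nu}(A_rw,\phi).$$

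The first two terms differ by $O((h/r)^\nu\|\phi\|_{H^\nu})$. Indeed, periodize $w\phi$ with a period in $[3,4]$ that is a multiple of $h/r$. The difference is bounded by a constant times the sum of the moduli of the Fourier coefficients at the nonzero frequencies in $2\pi(r/h)\mathbb Z^d$. The Cauchy–Schwarz inequality applies because $2\nu>d$.

Thus Lemma E.1 applies with $\delta\lesssim(h/r)^\nu+\epsilon^{2\nu}=o(\epsilon^\nu)$. By (C.4) and $\|\eta w\|_{z,r}\lesssim\epsilon^{-\nu}$, we have $T(u)+\|\eta u\|_{z,r}\lesssim\epsilon^{1/2}$. Taking $k\ge\nu$ gives $\|\chi u\|_{z,r}=o(\epsilon^\nu)$, and (C.1) gives $\|\chi u\|_{L_2}=o(\epsilon^{2\nu})$. With $\chi=1$ on $B_{1/2}$, this means
$$\int_{B(z,r/2)}(e/\lambda-v)^2dx=o(r^{d-2\nu}),$$
uniformly in $z$. Cover $\{\rho\ge s\}$ by such balls with bounded overlap. The total is at most $o(1)\int_{\rho\ge s/2}\rho^{-2\nu}dx=o(s^{1-2\nu})$.

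**The predictive variance.** Take any sequence of points $x$ with $\rho(x)\ge s$, and let $y_j=(x_j-x)/\ell$. By (A.2),
$$\frac{\lambda}{\ell^dP(x)^2}=\min\Big\{(A_\ell u,u)+(h/\ell)^d\sum_ju(y_j)^2:\ u(0)=1\Big\}.$$
The sets $\Omega_{x,\ell}$ exhaust $\mathbb R^d$, and the mesh $h/\ell$ tends to zero. By the Fourier transform,
$$\min\{|u|_{\nu,\mathbb R^d}^2+\|u\|_{L_2}^2:u(0)=1\}=1/J.$$
Inserting a fixed $u\in C_c^\infty$ and using density shows that the upper limit of $\lambda/(\ell^dP(x)^2)$ is at most $1/J$.

By Lemma C.1, the minimizers are then bounded in $H^\nu_{\rm loc}$. Along a subsequence attaining the lower limit, they converge weakly in $H^\nu_{\rm loc}$ and locally uniformly to some $u$ with $u(0)=1$. For every $L$, the lower limit is at least $|u|_{\nu,B_L}^2+\|u\|_{L_2(B_L)}^2$. Letting $L\to\infty$ shows that it is at least $1/J$. ∎
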